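# Who Owns the Rest? The Exact Price of Pooling in Dataset Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

DU-Shapley values a dataset by pooling the data of all other owners and subsampling the pool, so it never learns who owns what. We ask how much of the Shapley value is lost in this way. Consider $I$ owners with identically distributed data and comparable dataset sizes. We prove that, for *every* monotone utility, pooling misallocates in expectation a fraction $O(I^{-1/3})$ of the total value, summed over all owners. No smoothness, stability or submodularity is assumed, and the constant does not depend on the number of data points. The rate is exact, and no rule that ignores the ownership of the other points can improve it. For every bounded utility, monotone or not, we obtain the optimal mean squared bias $O(I^{-2})$ per owner. The main tool is a new inequality for the third-order interactions of monotone games.

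## 1 Introduction

When several parties train a model on the union of their datasets, the Shapley value [14] is a standard way to divide the gain. It averages the marginal contribution of a dataset over coalitions of other owners. It therefore depends both on the other data points and on how they are grouped.

Garrido-Lucero et al. [1] proposed to discard the grouping. Their proxy, DU-Shapley, replaces each coalition by a uniform sample from the pooled data of the other owners. It is defined for any utility and performs well in their experiments. Their guarantees, however, concern utilities determined by sample counts or by an effective sample size. In their homogeneous case, two sets of equal size have equal utility, so the effect of pooling never enters the analysis.

We ask whether pooling is justified when the utility depends on the data points in an arbitrary way. The choice of error matters here. The $I$ values add up to the total gain, so an error of order $1/I$ per owner can misallocate a constant share of it. The bound of [1] is $O(\log I/I)$ per owner. Tamine et al. [2] obtained $O(1/I)$ for smooth functionals of a kernel mean embedding. Neither bound tends to zero when summed over owners.

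**Contributions.** We work with homogeneous data and let the pooled samples have the sizes of actual coalitions. For datasets of equal size, this is exactly DU-Shapley.

1. For every monotone utility, the expected total absolute bias is $O(I^{-1/3})$ times the total gain (Theorem 2). This is $O(I^{-4/3})$ per owner on average.
2. A matching lower bound holds for every rule that ignores who owns the other points, as soon as each owner has two points (Theorem 3).
3. For every bounded utility, the root mean squared bias per owner is $O(1/I)$, and this is optimal (Theorem 5). For homogeneous data, the order obtained in [2] thus requires no regularity.

**Additional Related Work.** Lee et al. [3] observed that the Shapley value of a group depends on how the other points are grouped. They imposed invariance as an axiom, which leads to sums of Data Shapley values [15]. Liu et al. [4] found the population limit of such sums for smooth learners. Flores et al. [7] value a group by merging it while the other players remain separate.

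Closest to our setting, Brakensiek et al. [5] proved that a player with a constant Shapley value in a monotone Boolean game keeps some positive constant value, in expectation, when players are paired at random. They also showed that an adversarial pairing can destroy it. We prove concentration of the whole vector of values, at the optimal rate.

The role of third differences in mergers goes back to Segal [6]. Our interaction inequality is inspired by the Bohnenblust–Hille inequality [8, 9], which concerns bounded polynomials of bounded degree. We also use harmonic analysis on slices of the cube [10, 11] and Owen's integral formula [12].

## 2 Problem Formulation and Main Concepts Involved

### 2.1 Generic Model

A pool $\mathrm D$ of $N$ data points is partitioned into datasets $\mathrm D_1,\dots,\mathrm D_I$ of prescribed sizes $n_1,\dots,n_I$. For $S\subseteq[I]$, write $\mathrm D_S=\bigcup_{j\in S}\mathrm D_j$ and $n_S=|\mathrm D_S|$. A utility is any function $u:2^{\mathrm D}\to[0,1]$.

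**H1.** *The partition is uniformly random among those with the prescribed sizes, and $\max_i n_i\le\tau\min_i n_i$.*

The pool itself is arbitrary. If all owners sample independently from one distribution, then the partition is uniform conditionally on the pool, so our upper bounds apply.

**H2.** *The utility is monotone: $u(R)\le u(R')$ whenever $R\subseteq R'$.*

After rescaling, H2 covers information gain [16] and the negative posterior variance of Bayesian linear regression on the realized design. It also covers the score of any learner when a coalition may train on its best subset. Plain test accuracy is bounded but need not be monotone.

### 2.2 Shapley Value

Let $S_k$ be a uniform $k$-subset of $[I]\setminus\{i\}$. The Shapley value of owner $i$ is
$$\varphi_i=\frac1I\sum_{k=0}^{I-1}\mathbb E_{S_k}\big[u(\mathrm D_{S_k}\cup \mathrm D_i)-u(\mathrm D_{S_k})\big].$$
It is a function of the partition, and $\sum_i\varphi_i=u(\mathrm D)-u(\varnothing)$.

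We call a rule *blind* if its payment to $i$ depends only on $u$, the sizes, $\mathrm D_i$ and independent randomness. No limit is placed on its running time.

### 2.3 Data Valuation vs Dataset Valuation

Summing Data Shapley values over $\mathrm D_i$ is a blind rule, but it can fail under H1 and H2. Let all $n_i=2$, and color half of the points red and half blue. Let $u$ be $0$ on sets of at most one point and $1$ on sets of at least three. On pairs, let $u$ indicate equal colors.

By symmetry, every sum equals $1/I$. On the other hand,
$$\varphi_i=\frac1I\Big(1+u(\mathrm D_i)-\frac1{I-1}\sum_{j\ne i}u(\mathrm D_j)\Big),$$
so the expected total error tends to $1/2$.

## 3 The Price of Pooling

### 3.1 Insights behind the Rate

Let $\Delta_au(R)=u(R\cup\{a\})-u(R\setminus\{a\})$, and let $R_t$ contain each point independently with probability $t$. For a function $\omega$ on $[0,1]$ and a triple of distinct points, define
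$$\Lambda^\omega(abc)=\int_0^1\omega(t)\,t(1-t)\,\mathbb E\big[\Delta_a\Delta_b\Delta_cu(R_t)\big]\,dt .$$
In the game whose players are the points, merging $b$ and $c$ changes the value of $a$ by exactly $\Lambda^1(abc)$. The leading bias of owner $i$ comes from triples with $a\in\mathrm D_i$ and with $b,c$ held by one other owner.

The following heuristic explains the exponent. Suppose that success means collecting one of $m$ disjoint triples. This happens at $t\approx m^{-1/3}$, so each triple has $\Lambda^1\approx m^{-2/3}$. An owner meets about $m/I^2$ triples whose other two points share an owner, and a blind rule cannot see the fluctuation of this count. The total error is about
$$I\,m^{-2/3}\min\{m/I^2,\sqrt m/I\},$$
which peaks at $m=I^2$ with value $I^{-1/3}$. The main task is to show that no monotone game is worse.

### 3.2 Size-Matched DU-Shapley

**Definition 1.** Independently for $k=0,\dots,I-1$, draw $S_k$ as above and then a uniform subset $\mathrm D^{(k)}$ of $\mathrm D\setminus\mathrm D_i$ of size $n_{S_k}$. Set
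$$\psi_i=\frac1I\sum_{k=0}^{I-1}\big[u(\mathrm D^{(k)}\cup\mathrm D_i)-u(\mathrm D^{(k)})\big].$$
Let $\bar\psi_i$ be the mean of $\psi_i$ over this sampling.

The original definition [1] uses the size $k(N-n_i)/(I-1)$ in place of $n_{S_k}$. The two versions have the same cost and coincide for equal sizes.

For unequal sizes the change is necessary. Suppose half of the owners have one point, half have three, and $u(R)=\mathbf 1\{|R|\ge2\}$. The original grid pays the small owners nothing, while their total Shapley value tends to $1/4$.

Under H1, $\mathrm D_S$ is a uniform subset of $\mathrm D\setminus\mathrm D_i$ given $\mathrm D_i$, whenever $i\notin S$. Therefore
$$\bar\psi_i=\mathbb E[\varphi_i\mid\mathrm D_i].\tag{1}$$
In particular, there is no bias for utilities that depend only on size.

### 3.3 Non-Asymptotic Theoretical Guarantees

The constants $C_\tau,c_\tau>0$ depend only on $\tau$. All proofs are in the appendix.

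**Theorem 2.** *Under H1 and H2,*
$$\mathbb E\sum_{i=1}^I|\varphi_i-\bar\psi_i|\le C_\tau\,I^{-1/3}\big(u(\mathrm D)-u(\varnothing)\big).$$

By (1), this is also a statement about the Shapley value itself. The invariance requested in [3] holds approximately, in every monotone game, for random regroupings that preserve sizes.

**Theorem 3.** *Assume H1, that all $n_i\ge2$, and that $I\ge C_\tau$. There is a monotone $u:2^{\mathrm D}\to\{0,1\}$ such that every blind rule $\phi$ satisfies*
$$\mathbb E\sum_{i=1}^I|\varphi_i-\phi_i|\ge c_\tau\,I^{-1/3}.$$

If all $n_i=1$, pooling loses nothing. Two points per owner already force the full price, and larger datasets do not increase its order. The sampling error is controlled separately.

**Corollary 4.** *Under H1 and H2, the average $\psi^{(T)}$ of $T$ independent runs satisfies*
$$\mathbb E\sum_i|\varphi_i-\psi_i^{(T)}|\le\big(C_\tau I^{-1/3}+T^{-1/2}\big)\big(u(\mathrm D)-u(\varnothing)\big).$$

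Without monotonicity we have the following bound, which applies to the test accuracy of any learner.

**Theorem 5.** *Under H1,*
$$\frac1I\sum_{i=1}^I\mathbb E(\varphi_i-\bar\psi_i)^2\le C_\tau\,I^{-2}.$$
*For all large $I$, with $n_i=2$, some $u:2^{\mathrm D}\to[0,1]$ has $\mathbb E\sum_i|\varphi_i-\bar\psi_i|\ge c$, where $c>0$ is absolute. Hence the order $I^{-2}$ is optimal, and the total bias need not vanish without H2.*

The key to Theorem 2 is the next inequality. Call $\omega:[0,1]\to[0,1]$ an *$s$-weight* if it is $(5/s)$-Lipschitz and vanishes outside $J_s=[s/2,2s]\cap[0,2/3]$. Inner products and norms of functions on triples are Euclidean.

**Proposition 6.** *Assume H2. Let $I^{-2/3}\le s\le1$ and let $\omega$ be an $s$-weight. Let $h$ be a function on triples with*
$$\max_A|h(A)|\le\frac1I,\qquad \sum_{A\subseteq V}h(A)^2\le\min\Big\{1,\frac{|V|}I\Big\}\quad\text{for all }V\subseteq\mathrm D.\tag{2}$$
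*Then $|\langle h,\Lambda^\omega\rangle|\le C\,I^{-1/3}(sI^{2/3})^{-1/16}$ for an absolute constant $C$.*

We show that, up to a remainder, the total bias at scale $s$ has the form $\langle h,\Lambda^\omega\rangle$. The decay in $s$ lets us sum over dyadic scales without losing a logarithm.

## 4 Conclusion

With homogeneous data and a monotone utility, the ownership of the other points accounts for at most a fraction of order $I^{-1/3}$ of the Shapley allocation. This order is attained, and size-matched DU-Shapley is optimal among blind rules up to a constant.

**Limitations.** We do not treat heterogeneous owners, which [2] allows for smooth utilities. The dependence on $\tau$ is not optimized. Our results concern the information lost by pooling, and do not claim fewer utility evaluations than Monte Carlo. We report no experiments.

## A Missing Proofs

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ involve constants depending only on $\tau$. In A.1 they are absolute.

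### A.1 Proof of Proposition 6

We use two standard inequalities for independent centered random vectors $Y_l$ [13]. In a Hilbert space, Rosenthal's inequality reads
$$\mathbb E\Big\|\sum Y_l\Big\|^8\lesssim\Big(\sum\mathbb E\|Y_l\|^2\Big)^4+\sum\mathbb E\|Y_l\|^8.$$
In any space $L^8$, the type 2 inequality reads $\mathbb E\|\sum Y_l\|^2\lesssim\sum\mathbb E\|Y_l\|^2$.

*Ordering the triples.* By (2), every nonempty $V$ has a point $a$ with $\sum_{A:\,a\in A\subseteq V}h(A)^2\le3/I$. Remove such points one at a time, and list each triple once, in order of removal. This makes $h$ an array $h(a,b,c)$ with $\sum_{b,c}h(a,b,c)^2\le3/I$ for every $a$.

Color the points independently with three colors, and keep the entries colored $(1,2,3)$. The expectation of the resulting array is $h/27$. We may therefore assume that $a,b,c$ range over three disjoint sets.

*Eliminating the utility.* Let $T_a$ be independent and uniform on $[0,1]$. Put $R_t=\{a:T_a\le t\}$ and
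$$\zeta_a(t)=\frac{\mathbf 1\{T_a\le t\}-t}{\sqrt{t(1-t)}},\qquad m_a=\Delta_au(R_{T_a}).$$
Since $\mathbb E[\Delta_au(R_t)\zeta_b(t)\zeta_c(t)]=t(1-t)\mathbb E[\Delta_a\Delta_b\Delta_cu(R_t)]$, we have
$$\Lambda^\omega(abc)=\mathbb E\big[m_a\,\omega(T_a)\zeta_b(T_a)\zeta_c(T_a)\big].$$
By H2, $m_a\ge0$ and $\sum_am_a\le1$. For any part $h'$ of the array, put $Q_a=\sum_{b,c}h'(a,b,c)\zeta_b\zeta_c$. Then
$$|\langle h',\Lambda^\omega\rangle|\le\mathbb E\max_a|\omega(T_a)Q_a(T_a)|\le\mathbb E\Big(\sum_a\int_{J_s}Q_a(t)^8dt\Big)^{1/8}.\tag{3}$$
The last step is Jensen's inequality, conditionally on the times of the other two colors. Since $\Lambda^\omega$ is symmetric, (3) also holds with $b$ or $c$ in the role of $a$.

Put $r=sI^{2/3}\in[1,I^{2/3}]$, $\mu=I^{-2/3}r^{-1/2}$ and $\theta=s\mu$. Then
$$I^{-1}\le\mu,\qquad (sI)^{-2}\le\mu,\qquad I^{-2}/\theta=\mu .$$
Call $(a,b)$ *heavy* if $y_{ab}:=\sum_ch(a,b,c)^2>\theta$, and define heavy pairs $(a,c)$ likewise. Split $h$ into three parts: the entries with $(a,b)$ heavy, the other entries with $(a,c)$ heavy, and the remaining light entries.

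*Light entries.* On $J_s$ we have $\mathbb E\zeta_b^8\lesssim s^{-3}$. Rosenthal's inequality, first in $b$ and then in $c$, gives
$$\mathbb EQ_a^8\lesssim\Big(\sum_{b,c}h'^2\Big)^4+s^{-3}\sum_b\Big(\sum_ch'^2\Big)^4+s^{-3}\sum_c\Big(\sum_bh'^2\Big)^4+s^{-6}\sum_{b,c}h'^8\lesssim\mu^3\sum_{b,c}h'^2 .$$
Hence (3) is $O((s\mu^3)^{1/8})$.

*Heavy entries.* For the first part, use (3) with $c$ in the role of $a$. Its right side is $\mathbb E\|Q\|$, where
$$Q=\sum_{(a,b)\text{ heavy}}h(a,b,\cdot)\,\zeta_a\zeta_b$$
is regarded as a function of $(c,t)$ in $L^8(\mathrm D\times J_s)$.

The supremum of $\zeta_a^2$ on $J_s$ is at most $2/s$, and is at most $2$ if $T_a>2s$. Its mean is therefore at most $6$. For a heavy pair,
$$\|h(a,b,\cdot)\|_8^2\le(I^{-6}y_{ab})^{1/4}\le\mu^{3/4}y_{ab}.$$
Two conditional applications of the type 2 inequality give
$$\mathbb E\|Q\|^2\lesssim\sum_{(a,b)\text{ heavy}}\|h(a,b,\cdot)\|_8^2\;\mathbb E\|\zeta_a\zeta_b\|_{L^8(J_s)}^2\lesssim\mu^{3/4}s^{1/4}.$$
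The second part is treated in the same way, with $b$ and $c$ exchanged. Each of the three parts thus contributes $O((s\mu^3)^{1/8})=O(I^{-1/3}r^{-1/16})$. ∎

### A.2 Proof of Theorems 2 and 5

The upper bounds are trivial for bounded $I$, so we take $I$ large. For a random vector $Y$, define the seminorms
$$\mathcal E_1(Y)=\sum_i\mathbb E\big|Y_i-\mathbb E[Y_i\mid\mathrm D_i]\big|,\qquad \mathcal E_2(Y)=\Big(I\sum_i\mathbb E\operatorname{Var}(Y_i\mid\mathrm D_i)\Big)^{1/2}.$$
Then $\mathcal E_1\le\mathcal E_2$. By (1) and affine rescaling, we must show that $\mathcal E_2(\varphi)\lesssim1$ always, and that $\mathcal E_1(\varphi)\lesssim I^{-1/3}$ under H2.

Let $j(a)$ be the owner of $a$, and let $p_j=n_j/N\asymp1/I$. Write $\mathbb E_t$ for the average over a coalition $S$ whose indicators $\xi_j$ are independent Bernoulli$(t)$ variables. Owen's formula is $\varphi_i=\int_0^1\partial_i(t)dt$, where
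$$\partial_i(t)=\mathbb E_t\big[u(\mathrm D_{S\cup\{i\}})-u(\mathrm D_{S\setminus\{i\}})\big]=\frac{\mathbb E_t[(\xi_i-t)u(\mathrm D_S)]}{t(1-t)} .$$
Put $\varphi_i^\omega=\int\omega(t)\partial_i(t)dt$.

#### A.2.1 Technical lemmata

We recall standard facts [10, 11]. For $d\le N/2$, let $\mathcal H_d$ be the space of functions $\gamma$ on $d$-subsets of $\mathrm D$ with $\sum_{A\supset B}\gamma(A)=0$ for every $(d-1)$-set $B$. These spaces are pairwise inequivalent, absolutely irreducible representations of the symmetric group, of dimension $\binom Nd-\binom N{d-1}$. Let $P$ denote orthogonal projection onto $\mathcal H_d$.

For $\gamma\in\mathcal H_d$ and every real $t$,
$$H_\gamma(R):=\sum_{A\subseteq R}\gamma(A)=\sum_A\gamma(A)\prod_{a\in A}(\mathbf 1_R(a)-t).\tag{4}$$
On a uniform $m$-set, different degrees are orthogonal and
$$\mathbb EH_\gamma^2=\beta_{m,d}\|\gamma\|^2,\qquad \beta_{m,d}=\frac{(m)_d(N-m)_d}{(N)_{2d}},$$
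where $(m)_d$ is the falling factorial. Every set function $g$ is uniquely $\sum_dg^d$, where $g^d=H_{\gamma_m^d}$ on $m$-sets, with $\gamma_m^d\in\mathcal H_d$ and $\gamma_m^d=0$ if $d>\min\{m,N-m\}$.

Finally, for a uniform permutation $\pi$ and vectors in $\mathcal H_d$, Schur orthogonality gives
$$\mathbb E\big[\langle\gamma,\pi x\rangle\langle\gamma',\pi x'\rangle\big]=\frac{\langle\gamma,\gamma'\rangle\langle x,x'\rangle}{\dim\mathcal H_d}.\tag{5}$$
The corresponding expectation across different degrees is zero. These facts and Lemmas 1 and 2 also apply to the pool $\mathrm D\setminus\mathrm D_i$, conditionally on $\mathrm D_i$.

**Lemma 1.** *Let $d<18$, and let $\Gamma_{\mathbf j}\in\mathcal H_d$ be deterministic and symmetric in $\mathbf j\in[I]^d$. Then*
$$\mathbb E\Big(\sum_A\Gamma_{j(A)}(A)\Big)^2\lesssim I^{-d}\sum_{\mathbf j}\|\Gamma_{\mathbf j}\|^2,$$
*where $j(A)$ lists the owners of the points of $A$.*

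*Proof.* Write $j=j_0\circ\pi^{-1}$ for a fixed assignment $j_0$, and let $e_B$ be the coordinate vectors. The sum equals $\sum_B\langle\Gamma_{j_0(B)},\pi Pe_B\rangle$. By (5), its second moment is $\operatorname{tr}(GP)/\dim\mathcal H_d$, where $G$ is the Gram matrix of the vectors $\Gamma_{j_0(B)}$. Now $\operatorname{tr}(GP)\le\operatorname{tr}G$, each $\mathbf j$ occurs for at most $(\tau N/I)^d$ sets $B$, and $\dim\mathcal H_d\gtrsim N^d$. ∎

Let $\sigma(S)$ be the smaller of the numbers of owners inside and outside $S$.

**Lemma 2.** *There are numbers $\lambda_d(S,t)\in[0,1]$ such that, for every set function $g$, every $d_0\ge1$ and every deterministic $|z(S)|\le1$,*
$$\mathbb E\Big(\mathbb E_t\Big[z(S)\sum_{d\ge d_0}g^d(\mathrm D_S)\Big]\Big)^2\le\mathbb E_t\sum_{d\ge d_0}\lambda_d(S,t)\,\mathbb E\,g^d(\mathrm D_S)^2 .$$
*They satisfy $\lambda_d\lesssim t^2+t/\sigma(S)$ for $d\ge2$, and $\lambda_d\lesssim\sigma(S)^{-9}$ for $d\ge18$.*

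*Proof.* By (5), different degrees are uncorrelated and
$$\mathbb E\big[g^d(\mathrm D_S)g^d(\mathrm D_{S'})\big]=\langle\gamma^d_{n_S},\gamma^d_{n_{S'}}\rangle K(S,S'),$$
where $K$ is symmetric, does not depend on $g$, and has $K(S,S)=\beta_{n_S,d}$.

We compute $K$ on $\prod_{l\le d}(\mathbf 1_R(a_l)-\mathbf 1_R(b_l))$, which has the form $H_\gamma$ when the $2d$ points are distinct. This gives $K(S,S')=K(S,S)\,\mathbb E_G\Pi_G(\mathbf 1_{S'})$, where
$$\Pi_G(\xi)=\prod_{l\le d}(\xi_{j(a_l)}-\xi_{j(b_l)}).$$
Here the $a_l$ are sampled without replacement from $\mathrm D_S$, the $b_l$ from its complement, and $G$ is the multigraph on owners with edges $(j(a_l),j(b_l))$.

Define $\lambda_d(S,t)=\mathbb E_{\xi'}|\mathbb E_G\Pi_G(\xi')|$, with $\xi'$ an independent copy of $\xi$. Set $\lambda_d=0$ if the sampling is impossible. The first claim follows from $2|\langle\gamma,\gamma'\rangle|\le\|\gamma\|^2+\|\gamma'\|^2$.

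The product vanishes unless $\xi'$ cuts every edge. One edge is cut with probability at most $2t$, and two disjoint edges with probability at most $4t^2$. The first two edges meet with probability at most $2\tau/\sigma(S)$. This proves the bound for $d\ge2$.

For $d\ge18$, take an independent copy $G'$ of $G$, so that $\lambda_d^2\le\mathbb E_{G,G'}\mathbb E_{\xi'}\Pi_{G\cup G'}(\xi')$. The inner expectation vanishes if some edge is isolated. Otherwise, list the $4d$ endpoints edge by edge, and call an endpoint a *repeat* if its owner appeared earlier. A component with $e\ge2$ edges has at least $e-1\ge e/2$ repeats, so there are at least $d\ge18$ repeats.

Given the past, the $l$-th endpoint is a repeat with probability at most $\tau l/\sigma(S)$. If the eighteenth repeat is at position $l$, then at least $\lfloor l/2\rfloor-18$ edges are pairwise disjoint. These are cut independently, each with probability at most $1/2$. Therefore
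$$\lambda_d^2\le\sum_{l\ge1}l^{17}\big(\tau l/\sigma(S)\big)^{18}\,2^{18-\lfloor l/2\rfloor}\lesssim\sigma(S)^{-18}.\qquad∎$$

**Lemma 3.** *Let $q_i(t)=\mathbb E\,\mathbb E_t\big(u(\mathrm D_{S\cup\{i\}})-u(\mathrm D_{S\setminus\{i\}})\big)^2$. For all $t\in(0,1)$,*
$$\mathbb E\operatorname{Var}(\partial_i(t)\mid\mathrm D_i)\lesssim(I^{-1}+t^2)\,q_i(t)+te^{-ctI}.$$

*Proof.* For $t>1/4$ this is Jensen's inequality. Otherwise, condition on $\mathrm D_i$ and decompose $g(R)=u(R\cup\mathrm D_i)-u(R)$ on the remaining pool. Degree zero contributes a constant.

By (4), degree one contributes $\sum_a\Gamma_{j(a)}(a)$, with $\Gamma_j=\mathbb E_t[(\xi_j-t)\gamma^1_{n_S}]$. By Lemma 1 and Bessel's inequality, its second moment is $\lesssim(t/I)\,\mathbb E_t\|\gamma^1_{n_S}\|^2$. Moreover $\beta_{n_S,1}\gtrsim\sigma(S)/I$.

Treating the other degrees with Lemma 2, we get
$$\operatorname{Var}(\partial_i(t)\mid\mathrm D_i)\lesssim\mathbb E_t\Big[\mathbf 1\{\sigma(S)\ge1\}\Big(t^2+\frac t{\sigma(S)}\Big)\mathbb E\big[g(\mathrm D_S)^2\mid\mathrm D_i\big]\Big].$$
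Split according to whether $\sigma(S)\ge tI/4$. By Chernoff's bound, this fails with probability at most $2e^{-ctI}$. ∎

Let $\chi_i$ be the indicator of the triples with one point in $\mathrm D_i$ and two points in a common other dataset.

**Lemma 4.** *Let $I^{-2/3}\le s\le1$ and let $\omega$ be an $s$-weight. Then $\mathcal E_2(\varphi^\omega)\lesssim\sqrt s$. Under H2, the vector $Z_i=\langle P\Lambda^\omega,\chi_i\rangle$ satisfies*
$$\mathcal E_2(\varphi^\omega-Z)\lesssim s^{1/6}I^{-1/3}.$$

*Proof.* Put $k=sI\ge I^{1/3}$, $\ell=k^{1/3}$ and $\delta=\ell/I$. The second bound to be proved is $O(\sqrt\delta)$. Errors of order $I^{-1/2}$ are acceptable in both bounds. From now on, $\gamma_m^d$ denotes the coefficients of $u$.

*Step 1: high degrees.* For $t\in J_s$, we have $\sigma(S)\ge k/4$ except with probability $O(e^{-ck})$. By Lemma 2, the degrees $d\ge18$ contribute $O(s^{-1}k^{-9/2})$ to the $L^2$ norm of $\partial_i(t)$. Their contribution to $\mathcal E_2$ is $O(Ik^{-9/2})=O(I^{-1/2})$. Degree zero is deterministic.

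*Step 2: low degrees.* Fix $1\le d<18$, and put $X_t=\sum_jp_j\xi_j=n_S/N$. Let $\bar x$ be the point of $[s/4,\min\{4s,3/4\}]$ nearest to $x$, and define
$$f(x)=s^{d/2}\gamma^d_{\lfloor N\bar x\rfloor}.$$
Since $\beta_{m,d}\asymp s^d$ in this range, $\|f\|\lesssim1$.

For $t\in J_s$, we have $\bar X_t=X_t$ except with probability $O(e^{-ck})$, and always $\|\gamma_{n_S}^d\|^2\lesssim I^d$. By (4) and Lemma 1, up to an error smaller than every power of $1/I$, degree $d$ contributes $\sum_A\Gamma_{i,j(A)}(A)$ to $\varphi_i^\omega$, where
$$\Gamma_{i,\mathbf j}=s^{-d/2}\int\frac{\omega(t)}{t(1-t)}\,\mathbb E_t\Big[(\xi_i-t)\prod_{l\le d}(\xi_{j_l}-t)\,f(X_t)\Big]dt.\tag{6}$$

Classify the tuples $(i,j_1,\dots,j_d)$ by the number $e$ of labels that occur once and the number $v$ that occur more than once. Put $z=d+1-2v-e\ge0$ and $M_f(x)=\sup_{|y-x|\le\delta}\|f(y)\|$.

There are $O(I^v)$ choices for the repeated labels and their positions. Fix one. Since $\mathbb E|\xi-t|^m\le t$ for $m\ge2$, integrating out these labels leaves a function of norm $O(t^vM_f(X_t))$. Bessel's inequality over the $e$ single labels then bounds the sum of the squared norms of the expectations in (6) by $O(t^{2v+e}\,\mathbb E_tM_f(X_t)^2)$.

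By Lemma 1 and Cauchy–Schwarz in $t$, the contribution of the class satisfies
$$\mathcal E_2^2\lesssim I^{1-d}\sum\|\Gamma_{i,\mathbf j}\|^2\lesssim I^{2-v-e}\,k^{-z}\int_{J_s}\mathbb E_tM_f(X_t)^2dt.\tag{7}$$
This holds with any bounded $\mathcal H_d$-valued function in place of $f$.

If $v+e=1$, the contribution is a function of $\mathrm D_i$ and has seminorm zero. In every other case (7) is $O(s)$, which proves the first claim. It is $O(1/I)$ unless $v+e=2$ and $z=0$. Only three classes remain: $e\in\{0,1,2\}$ and $d=3-e$. Each consists of $O(I^2)$ tuples with two distinct labels.

*Step 3: regularity in the sample size.* Assume H2, and let $w(m)$ be the mean of $u$ on $m$-sets. Let $R\subseteq R'$ be uniform nested sets of sizes $m\le m'$. The degree $d$ coefficient of $\mathbb E[u(R)\mid R']$ is $\frac{(m)_d}{(m')_d}\gamma^d_m$. Hence
$$\beta_{m',d}\Big\|\gamma^d_{m'}-\frac{(m)_d}{(m')_d}\gamma^d_m\Big\|^2\le\mathbb E\big(u(R')-u(R)\big)^2\le w(m')-w(m).$$
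It follows that $\|f(x)-f(y)\|^2\lesssim|W(x)-W(y)|$ for the bounded nondecreasing function
$$W(x)=w(\lfloor N\bar x\rfloor)+\lfloor N\bar x\rfloor/(sN).$$

Let $\tilde f$ be the convolution of $f$ with a fixed smooth probability density, rescaled to $[-\delta,\delta]$. Put $\epsilon(x)=W(x+2\delta)-W(x-2\delta)$. For $|y-x|\le\delta$ and $l=1,2,3$,
$$\|f(y)-\tilde f(y)\|+\delta^l\|\tilde f^{(l)}(y)\|\lesssim\sqrt{\epsilon(x)}.\tag{8}$$

For uniform $t$, the variable $X_t$ is distributed as a uniformly chosen one of the $I+1$ partial sums of the $p_j$ in random order. An interval of length $4\delta$ contains $O(I\delta)$ of these sums. Integrating against $dW$ gives
$$\int_0^1\mathbb E_t\epsilon(X_t)dt\lesssim\delta,\qquad\text{hence}\qquad\int_{J_s}\mathbb E_t\sqrt{\epsilon(X_t)}\,dt\lesssim\sqrt{s\delta}.\tag{9}$$
By (7) applied to $f-\tilde f$, replacing $f$ with $\tilde f$ in the three remaining classes costs $O(\sqrt\delta)$ in $\mathcal E_2$.

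*Step 4: the smoothed coefficients.* By Lemma 1, errors $O(I^{-e/2}\sqrt\delta)$ in these coefficients are acceptable. For a function $\Phi$ of one indicator,
$$\mathbb E[(\xi-t)\Phi]=t(1-t)\big(\Phi(1)-\Phi(0)\big),\qquad \mathbb E[(\xi-t)^2\Phi]=t(1-t)\big((1-t)\Phi(1)+t\Phi(0)\big).$$
Let $\varpi\asymp I^{-e}$ be the product of $p_j$ over the single labels. By Taylor's formula and (8), the expectation in (6), with $\tilde f$ in place of $f$, is
$$t^2(1-t)^2\,\mathbb E_t\Big[\varpi\tilde f^{(e)}(X_t)+O\big(\ell^{-e-1}\sqrt{\epsilon(X_t)}\big)\Big].$$

Let $F=\tilde f^{(e-1)}$, meaning a primitive of $\tilde f$ if $e=0$. Differentiating the product measure and using $\sum_jp_j=1$, we get
$$\frac d{dt}\mathbb E_tF(X_t)=\sum_j\mathbb E_t\big[F(X_t)|_{\xi_j=1}-F(X_t)|_{\xi_j=0}\big]=\mathbb E_t\Big[\tilde f^{(e)}(X_t)+O\big(I^{-1}\delta^{-e-1}\sqrt{\epsilon(X_t)}\big)\Big].$$
Put $\rho(t)=\omega(t)t(1-t)$, so that $\rho\lesssim s$ and $|\rho'|\lesssim1$. Integration by parts and (9) give
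$$\Gamma_{i,\mathbf j}=-s^{-d/2}\varpi\int\rho'(t)\,\mathbb E_tF(X_t)\,dt+O\big(s^{e/2}\ell^{-e-1}\sqrt\delta\big).$$
The remainder is acceptable because $k^{e/2}\le\ell^{e+1}$ for $e\le2$. Consider the main term.

- If $e=2$, then (8) and (9) bound it by $O(s^{-1/2}I^{-2}\delta^{-1}\sqrt{s\delta})=O(I^{-1}\sqrt\delta)$.
- If $e=1$, it is $O(I^{-1})=O(I^{-1/2}\sqrt\delta)$, since $\tilde f$ is bounded.
- If $e=0$, then $F$ is $O(1)$-Lipschitz and $\mathbb E_t|X_t-t|\lesssim\sqrt{s/I}$. The term equals $\Gamma^*+O(I^{-1/2})$, where $\Gamma^*=s^{-3/2}\int\rho\tilde f$.

The class $e=0$ consists of the triples counted by $\chi_i$. Thus $\varphi^\omega$ is within $O(\sqrt\delta)$ of $(\langle\Gamma^*,\chi_i\rangle)_i$ in $\mathcal E_2$.

*Step 5: identifying $\Gamma^*$.* Let $\gamma\in\mathcal H_3$ and $B_t\sim\mathrm{Bin}(N-6,t)$. By (4) and $\binom Nm\beta_{m,3}=\binom{N-6}{m-3}$,
$$\sum_{\{a,b,c\}}\gamma(abc)\,\mathbb E\Delta_a\Delta_b\Delta_cu(R_t)=\frac{\mathbb E[u(R_t)H_\gamma(R_t)]}{t^3(1-t)^3}=\mathbb E\langle\gamma,\gamma^3_{3+B_t}\rangle .$$
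So $P\Lambda^\omega=\int\rho(t)\,\mathbb E\gamma^3_{3+B_t}dt$.

Truncating the index as in Step 2 costs $O(N^{3/2}e^{-csN})$, which is negligible since $sN\ge N^{1/3}$. Couple $(3+B_t)/N$ within $3/N$ of $X'_t=|R_t|/N$. This is the variable $X_t$ for $N$ owners with one point each. Since $N\ge I$, both (9) and the integration by parts of Step 4 hold for $X_t'$, with the same $\delta$. Using (8),
$$P\Lambda^\omega=s^{-3/2}\int\rho(t)\,\mathbb E\tilde f(X'_t)dt+O(\sqrt\delta)=\Gamma^*+O(\sqrt\delta).$$
A last application of Lemma 1 completes the proof. ∎

**Lemma 5.** *With $Z$ as in Lemma 4, $\mathcal E_1(Z)=\langle h,\Lambda^\omega\rangle$ for some $h$ such that $ch$ satisfies (2).*

*Proof.* Let $\eta_i$ be the sign of $Z_i-\mathbb E[Z_i\mid\mathrm D_i]$, centered conditionally on $\mathrm D_i$. Then $|\eta_i|\le2$ and $\mathcal E_1(Z)=\sum_i\mathbb E[\eta_iZ_i]$. The identity holds with $h=Ph_0$, where $h_0=\sum_i\mathbb E[\eta_i\chi_i]$.

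Lemma 1 gives $\mathbb E|\langle\gamma,\chi_i\rangle|\lesssim\|\gamma\|/I$ for $\gamma\in\mathcal H_3$, so $\|h\|\lesssim1$. Since $\mathbb E[\eta_i\mid\mathrm D_i]=0$,
$$h_0(A)=\sum_{a\in A}\mathbb E\big[\eta_{j(a)}\,\kappa(A\setminus\{a\})\big],\qquad \kappa(bc):=\mathbf 1\{j(b)=j(c)\}.$$
In particular, $\max|h_0|\lesssim1/I$.

Define $h_1$ by the same formula with $P\kappa$ in place of $\kappa$. The difference $\kappa-P\kappa$ has the form $y(b)+y(c)$. Hence $(h_0-h_1)(A)$ is the sum of a fixed function over the pairs in $A$, and $Ph_0=Ph_1$.

For every function $x$ on pairs, Lemma 1 gives $\mathbb E|\langle P\kappa,x\rangle|=\mathbb E|\langle\kappa,Px\rangle|\lesssim I^{-1/2}\|x\|$. Thus $\|\mathbb E[\eta_{j(a)}P\kappa]\|^2\lesssim1/I$ for each $a$, and
$$\sum_{A\subseteq V}h_1(A)^2\lesssim|V|/I\quad\text{for all }V.\tag{10}$$

It remains to see that $P$ preserves the uniform bound and (10), up to constants. Let $L$ be the averaging operator that deletes a uniform point of a triple and adds a uniform point outside the remaining pair. Its eigenvalues in degrees $0,1,2,3$ are
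$$\mu_0=1,\qquad\mu_1=\frac{2(N-3)}{3(N-2)},\qquad\mu_2=\frac{N-4}{3(N-2)},\qquad\mu_3=0 .$$
Therefore $P=\prod_{d\le2}(\mathrm{Id}-L/\mu_d)$. The operator $L$ does not increase the maximum norm. By Jensen's inequality, $\sum_{A\subseteq V}(Lx)(A)^2\le|V|\,\|x\|^2/(N-2)$. Since (10) for $x$ implies $\|x\|^2\lesssim N/I$, the operator $L$ also preserves (10). ∎

#### A.2.2 Proof of the upper bounds

Let $\bar\omega$ equal $1$ on $[0,1/3]$, equal $0$ on $[2/3,1]$, and be linear in between. Then $\bar\omega(t)+\bar\omega(1-t)=1$. Passing to the dual utility $u^*(R)=1-u(\mathrm D\setminus R)$ preserves H2 and replaces $t$ by $1-t$. So $\varphi(u)=\varphi^{\bar\omega}(u)+\varphi^{\bar\omega}(u^*)$, and it suffices to treat $\varphi^{\bar\omega}$.

For dyadic $s\in[I^{-2/3},1]$, let $\omega_s$ be $\bar\omega$ times the tent function on $[s/2,2s]$ with value $1$ at $s$. This is an $s$-weight. The remainder $\omega_0=\bar\omega-\sum_s\omega_s$ takes values in $[0,1]$ and vanishes beyond $t_0=2I^{-2/3}$.

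Under H2, $\sum_i\int_0^1q_i\le\sum_i\mathbb E\varphi_i\le1$. Lemma 3 and Cauchy–Schwarz give
$$\mathcal E_1(\varphi^{\omega_0})\lesssim\sum_i\int_0^{t_0}\Big(\sqrt{q_i(t)/I}+\sqrt t\,e^{-ctI}\Big)dt\lesssim\sqrt{t_0}+I^{-1/2}\lesssim I^{-1/3}.$$
Lemmas 4 and 5 and Proposition 6 give
$$\mathcal E_1(\varphi^{\omega_s})\lesssim I^{-1/3}\big(s^{1/6}+(sI^{2/3})^{-1/16}\big).$$
Both terms in parentheses have bounded sums over dyadic $s\in[I^{-2/3},1]$. This proves Theorem 2.

Without H2, Lemma 3 with $q_i\le1$ gives $\mathcal E_2(\varphi^{\omega_0})\lesssim I(t_0I^{-1/2}+I^{-3/2})\lesssim1$. Lemma 4 gives $\sum_s\mathcal E_2(\varphi^{\omega_s})\lesssim\sum_s\sqrt s\lesssim1$. This proves the upper bound of Theorem 5. ∎

#### A.2.3 Proof of the lower bound in Theorem 5

Give $I$ of the $2I$ points the sign $v_a=1$, and the others $v_a=-1$. Let
$$u(R)=\tfrac12+\tfrac12\sin\Big(I^{-1/2}\sum_{a\in R}v_a\Big),\qquad\vartheta=2I^{-1/2}.$$
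Let $K$ be the number of owners with two positive points, which is also the number with two negative points. For an owner with two positive points, Owen's formula gives
$$\varphi_i=\frac{\sin\vartheta}2\int_0^1\big(1-2t(1-t)(1-\cos\vartheta)\big)^{K-1}dt .$$
This decreases by at least $cI^{-3/2}$ whenever $K$ increases by one.

By Stirling's formula, uniformly in $m$,
$$\mathbb P(K=m)=\frac{I!\,2^{I-2m}}{m!^2(I-2m)!}\binom{2I}I^{-1}\lesssim I^{-1/2}.$$
The same order holds given that $i$ has two positive points, an event whose probability tends to $1/4$. On this event $\bar\psi_i$ is constant, and $\varphi_i$ is at mean distance $\gtrsim I^{-3/2}\sqrt I=1/I$ from every constant. Summing over $i$ proves the claim. ∎

### A.3 Proof of Theorem 3

Give each triple $A$ an independent Poisson number $Y_A$ of marks, with mean $\nu=I^2/N^3$. Let $u(R)=1$ if $R$ contains a marked triple, and $u(R)=0$ otherwise. Expectations and norms now include the marks. Put $U_i=\varphi_i-\mathbb E[\varphi_i\mid Y,\mathrm D_i]$. We show that $\|U_i\|_1\gtrsim I^{-4/3}$.

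*An upper bound in $L^2$.* For $i\notin S$, the set $\mathrm D_S$ is unmarked with probability $e^{-\nu\binom{n_S}3}\lesssim e^{-c|S|^3/I}$. Independently, adding $\mathrm D_i$ brings a mark with probability $O((|S|+1)^2/I)$. Hence the mean of $q_i(t)$ over the marks is
$$\lesssim I^{-1/3}\,\mathbb E_te^{-|S|I^{-1/3}}\le I^{-1/3}e^{-ctI^{2/3}}.$$
By Lemma 3 and Minkowski's inequality,
$$\|U_i\|_2\lesssim\int_0^1\Big((I^{-1/2}+t)I^{-1/6}e^{-ctI^{2/3}}+\sqrt t\,e^{-ctI}\Big)dt\lesssim I^{-4/3}.\tag{11}$$

*A test statistic.* Let $\alpha=\sum_{j\ne i}\binom{n_j}2/\binom{N-n_i}2\lesssim1/I$, and define
$$\Xi=\sum_{A:\,|A\cap\mathrm D_i|=1}(\chi_i(A)-\alpha)\,Y_A .$$
Then $\mathbb E[\Xi\mid Y,\mathrm D_i]=0$, so $\mathbb E[\Xi U_i]=\mathbb E[\Xi\varphi_i]$.

The numbers $\nu(\chi_i(A)-\alpha)$ sum to zero over these triples. Because all $n_j\ge2$, the positive ones sum to $(1-\alpha)\nu n_i\sum_{j\ne i}\binom{n_j}2\asymp1$. Given the partition, $\Xi$ is thus centered with bounded second and fourth cumulants, and $\|\Xi\|_4\lesssim1$.

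Fix the partition. The Poisson identity $\mathbb E[(Y_A-\nu)F(Y)]=\nu\,\mathbb E[F(Y+e_A)-F(Y)]$ gives
$$\mathbb E[\Xi\varphi_i]=\nu\sum_{A:\,|A\cap\mathrm D_i|=1}(\chi_i(A)-\alpha)\,g_A,\qquad g_A=\int_0^1\mathbb E_t\Big[\mathbf 1\{A\subseteq\mathrm D_S\cup\mathrm D_i\}\,e^{-\nu\binom{n_S+n_i}3}\Big]dt,$$
where $S\subseteq[I]\setminus\{i\}$.

If $\chi_i(A)=1$, the indicator requires one owner. Suppose $t\le I^{-2/3}$ and condition on that owner being present. By Markov's inequality, $|S|\le4I^{1/3}$ with probability at least $1/2$, and the exponential is then at least $c$. So
$$g_A\gtrsim\int_0^{I^{-2/3}}t\,dt\asymp I^{-4/3}.$$
If $\chi_i(A)=0$, the indicator requires two owners, and $g_A\lesssim\int_0^1t^2e^{-ctI^{2/3}}dt\lesssim I^{-2}$. For large $I$, Hölder's inequality now gives
$$I^{-4/3}\lesssim\mathbb E[\Xi U_i]\le\|\Xi\|_4\|U_i\|_{4/3}\lesssim\|U_i\|_1^{1/2}\|U_i\|_2^{1/2}.$$
By (11), $\|U_i\|_1\gtrsim I^{-4/3}$.

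*Conclusion.* Sum over $i$, and fix a realization of the marks with $\mathcal E_1(\varphi)\gtrsim I^{-1/3}$. For a blind rule, $\bar\psi_i-\phi_i$ is the conditional mean of $\varphi_i-\phi_i$ given $\mathrm D_i$ and the randomness of the rule. Therefore
$$\mathbb E|\varphi_i-\bar\psi_i|\le\mathbb E|\varphi_i-\phi_i|+\mathbb E|\bar\psi_i-\phi_i|\le2\,\mathbb E|\varphi_i-\phi_i|.\qquad∎$$

### A.4 Proof of Corollary 4

Rescale so that $u(\varnothing)=0$ and $u(\mathrm D)=1$. Given the partition, the $I$ terms of $\psi_i$ are independent and lie in $[0,1]$. The conditional variance of $\psi_i^{(T)}$ is therefore at most $\bar\psi_i/(IT)$. Since $\mathbb E\sum_i\bar\psi_i=1$, Cauchy–Schwarz gives $\mathbb E\sum_i|\psi_i^{(T)}-\bar\psi_i|\le T^{-1/2}$. Theorem 2 completes the proof. ∎
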